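\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\USB}{\mathcal{U}_{\text{SB}}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\hi}{\bar{\phi}}
\newcommand{\dmin}{\underline{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\title{Spatially Robust Radiotherapy Planning with One Scenario per Voxel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radiotherapy plans must remain acceptable although the radiosensitivity of the tumor is known only approximately. Goldberg, Langer, and Shtern model this uncertainty by bounding the radiosensitivity of each voxel and the difference between any two voxels. They prove that the resulting robust problem is equivalent to a linear program with two homogeneity constraints for each ordered pair of voxels. We give a short, self-contained proof of their theorem. A homogeneity constraint bounds a ratio, and the worst ratio is attained at one explicit scenario that does not depend on the plan. The proof therefore needs no two-dimensional projections and no analysis of extreme points. It also shows that half of the homogeneity constraints in the linear program can be deleted.
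\end{abstract}

\noindent\textbf{Keywords:} Radiotherapy planning; robust optimization; spatial uncertainty; compact reformulation.

\section{Introduction}\label{sec:intro}

In intensity modulated radiation therapy, a planner chooses beamlet intensities so that every volume element (voxel) of a tumor is well irradiated while the nearby organs are spared. The effect of a dose on a voxel depends on the voxel's radiosensitivity, which is estimated from images and is therefore uncertain. Robust optimization~\citep{BenTal09} responds by requiring the plan to be feasible for all parameter values in an uncertainty set; see \citet{Unkelbach2018} for a survey of its use in radiotherapy.

For radiosensitivity, \citet{Nohadani2017} use box uncertainty sets. \citet{GLS} add bounds on the differences between voxels, and maximize the smallest radiosensitivity-adjusted tumor dose subject to homogeneity and organ constraints. Their main theorem (Theorem~6; we use the numbering of the arXiv version) replaces this robust problem by an explicit linear program. Its proof has three stages. The one-dimensional projections of the uncertainty set are found by following chains of binding constraints. The two-dimensional projections are then found by extending every admissible pair of values to a full scenario. Finally, two undominated extreme points are identified in each of the resulting polygons.

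\citet{GPS} study such sets on general weighted graphs. Their Proposition~13 covers constraints in which one uncertain parameter has a coefficient of one sign and all others have the opposite sign. It builds on the one-dimensional projection result of \citet{GLS}, and maximizes over a one-parameter family of scenarios to obtain a list of candidate worst cases. For a homogeneity constraint, this list again has up to two members.

Both arguments determine the \emph{maximum} of the left-hand side of a homogeneity constraint, and the maximizer depends on the plan. Feasibility, however, depends only on the \emph{sign} of this maximum. The sign is governed by the ratio of two radiosensitivities, and a single scenario maximizes that ratio. In our proof, exhibiting this scenario gives one direction of the equivalence, and the monotonicity of $\min\{1+\gamma/s,\,c/s\}$ in $s>0$, for $\gamma,c\ge0$, gives the other.

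The other ingredients are known, and we include their short proofs. Building Lipschitz functions as envelopes of distance functions goes back to \citet{McShane1934}. The least and greatest solutions of a system of difference constraints are familiar from temporal networks~\citep{Dechter1991}, and for the present set they appear in \citet[Lemma~11]{GPS}. The scenario that we use has the same form as scenarios in their Proposition~13.

Our contribution is thus the ratio argument, together with its consequence that one of the two families of homogeneity constraints is redundant. To our knowledge, this redundancy has not been noted before. Section~\ref{sec:model} states the model and proves the reformulation, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{appx:signed} treats a variant of the uncertainty set that admits negative radiosensitivities.

\section{Modeling and Reformulating the Robust Problem}\label{sec:model}

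Section~\ref{sec:robust} recalls the model of \citet{GLS}. Section~\ref{sec:set} introduces their uncertainty set and finds its least and greatest elements, and Section~\ref{sec:reform} proves the theorem. Throughout, $[n]=\{1,\ldots,n\}$, and inequalities, minima, and maxima of vectors are taken componentwise.

\subsection{The Robust Planning Model}\label{sec:robust}

The voxels are divided into a nonempty finite tumor set $T$ and finite organ sets $H_1,\ldots,H_K$. Beamlet intensities $x\in\R^n_+$ deliver the dose $d_v(x)=\sum_{i=1}^nD_{vi}x_i$ to voxel $v$. The influence matrix $D$ is nonnegative, so $d_v(x)\ge0$. For a radiosensitivity vector $\phi\in[0,1]^T$, the adjusted dose of $v\in T$ is $\phi_vd_v(x)$. Given organ dose limits $\bar d_k$, a homogeneity parameter $\mu>1$, and an uncertainty set $\mathcal U$, the robust problem is
\begin{subequations}\label{prob:robust}
\begin{align}
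&\underset{x\in\R^n_+,\ \dmin\in\R}{\text{maximize}} && \dmin\\
&\text{subject to} && \min_{\phi\in\mathcal U}\phi_vd_v(x)\ge\dmin, && v\in T\label{rob:min}\\
&&& \max_{\phi\in\mathcal U}\{\phi_vd_v(x)-\mu\phi_ud_u(x)\}\le0, && u,v\in T\label{rob:hom}\\
&&& d_v(x)\le\bar d_k, && k\in[K],\ v\in H_k.\label{rob:oar}
\end{align}
\end{subequations}

\subsection{The Spatially Bound Set and Its Extreme Scenarios}\label{sec:set}

The radiosensitivities of voxels $u$ and $v$ may differ by at most $\gamma_{uv}$, where these bounds are derived from the distance $\dist$ between voxels.

\begin{assumption}\label{ass:gamma}
There is a nondecreasing subadditive function $\Gamma:\R_+\to[0,1]$, vanishing at $0$ and nowhere else, such that $\gamma_{uv}=\Gamma(\dist(u,v))$ for all $u,v\in T$.
\end{assumption}

We use this assumption only through the standard fact that $\gamma$ is then a metric \citep[see][]{Corazza1999}. Indeed, $\gamma$ is symmetric, it vanishes exactly on the diagonal, and $\gamma_{uw}\le\Gamma(\dist(u,v)+\dist(v,w))\le\gamma_{uv}+\gamma_{vw}$.

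Given an estimate $\hat\phi\in[0,1]^T$ and a tolerance $\delta\ge0$, put $\lo^0_v=\max\{0,\hat\phi_v-\delta\}$ and $\hi^0_v=\min\{1,\hat\phi_v+\delta\}$. The set of Lipschitz vectors and the \emph{spatially bound} uncertainty set are
\[
\Lip=\{\phi\in\R^T:\ \phi_v\le\phi_u+\gamma_{uv}\ \text{ for all } u,v\in T\},
\qquad
\USB=\{\phi\in\Lip:\ \lo^0\le\phi\le\hi^0\}.
\]
As in \citet{GLS}, we assume that $\USB\ne\emptyset$ and write $\lo_v=\min_{\phi\in\USB}\phi_v$ and $\hi_v=\max_{\phi\in\USB}\phi_v$. The next observation supplies all the Lipschitz vectors that we need.

\begin{observation}\label{obs:lip}
Under Assumption~\ref{ass:gamma}, $\Lip$ contains the vector $(c+\gamma_{uw})_{w\in T}$ for every $c\in\R$ and $u\in T$, and $\Lip$ is closed under finite minima.
\end{observation}

\begin{proof}
The first claim is the triangle inequality. For the second, take the minimum over $i$ on both sides of $\phi^i_v\le\phi^i_u+\gamma_{uv}$.
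\end{proof}

In particular, the bounds $\lo$ and $\hi$ can be computed explicitly and are themselves scenarios.

\begin{proposition}\label{prop:bounds}
Under Assumption~\ref{ass:gamma}, the vectors $\lo$ and $\hi$ belong to $\USB$, and
\begin{equation}\label{eq:bounds}
\lo_v=\max_{u\in T}\{\lo^0_u-\gamma_{uv}\},\qquad \hi_v=\min_{u\in T}\{\hi^0_u+\gamma_{uv}\},\qquad v\in T.
\end{equation}
\end{proposition}

\begin{proof}
Let $h_v=\min_{u\in T}\{\hi^0_u+\gamma_{uv}\}$. Then $h\in\Lip$ by Observation~\ref{obs:lip}, and taking $u=v$ gives $h\le\hi^0$. Every $\phi\in\USB$ satisfies $\phi_v\le\phi_u+\gamma_{uv}\le\hi^0_u+\gamma_{uv}$ for all $u,v$, and hence $\lo^0\le\phi\le h$. Since $\USB\neq\emptyset$, it follows that $h$ is the greatest element of $\USB$, so $h=\hi$. Since $\Lip=-\Lip$, the same argument applied to $-\USB$ proves the claims about $\lo$.
\end{proof}

\subsection{The Compact Reformulation}\label{sec:reform}

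With the coefficients given by~\eqref{eq:bounds}, the linear program of \citet{GLS} is
\begin{subequations}\label{prob:lp}
\begin{align}
&\underset{x\in\R^n_+,\ \dmin\in\R}{\text{maximize}} && \dmin\\
&\text{subject to} && \lo_vd_v(x)\ge\dmin, && v\in T\label{lp:min}\\
&&& \hi_vd_v(x)\le\mu\max\{\hi_v-\gamma_{uv},\lo_u\}\,d_u(x), && u,v\in T,\ u\ne v\label{lp:hom1}\\
&&& \min\{\lo_u+\gamma_{uv},\hi_v\}\,d_v(x)\le\mu\lo_ud_u(x), && u,v\in T,\ u\ne v\label{lp:hom2}\\
&&& d_v(x)\le\bar d_k, && k\in[K],\ v\in H_k.
\end{align}
\end{subequations}
We can now prove their theorem. The last sentence of the statement is the strengthening that our argument provides.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:gamma} and with $\mathcal U=\USB$, problems~\eqref{prob:robust} and~\eqref{prob:lp} have the same feasible solutions, and hence the same optimal solutions. This remains true when constraints~\eqref{lp:hom1} are deleted.
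\end{theorem}

\begin{proof}
Fix $x\in\R^n_+$ and write $d_v=d_v(x)\ge0$. Constraints~\eqref{rob:min} and~\eqref{lp:min} agree by the definition of $\lo$, and~\eqref{rob:hom} holds for $u=v$ because $\mu>1$ and $\phi_vd_v\geq0$. It remains to show, for each pair $u\ne v$, that~\eqref{rob:hom} implies~\eqref{lp:hom2}, and that~\eqref{lp:hom2} implies both~\eqref{rob:hom} and~\eqref{lp:hom1}.

\underline{Necessity of~\eqref{lp:hom2}:} Consider the vector
\begin{equation}\label{eq:scenario}
\psi^u_w=\min\{\lo_u+\gamma_{uw},\ \hi_w\},\qquad w\in T.
\end{equation}
Since $\lo,\hi\in\Lip$, we have $\lo\le\psi^u\le\hi$ and, by Observation~\ref{obs:lip}, $\psi^u\in\Lip$. Thus $\psi^u\in\USB$. As $\psi^u_u=\lo_u$, the inequality in~\eqref{rob:hom} at $\phi=\psi^u$ is exactly~\eqref{lp:hom2}.

\underline{Sufficiency of~\eqref{lp:hom2}:} Constraint~\eqref{lp:hom2} is the case $s=\lo_u$ of
\begin{equation}\label{eq:key}
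\min\{s+\gamma_{uv},\ \hi_v\}\,d_v\le\mu s\,d_u,
\end{equation}
and it implies~\eqref{eq:key} for all $s\ge\lo_u$. Indeed, if $\lo_u>0$, divide~\eqref{eq:key} by $s$: the left-hand side becomes $\min\{1+\gamma_{uv}/s,\ \hi_v/s\}\,d_v$, which is nonincreasing in $s$, while the right-hand side becomes constant. If $\lo_u=0$, then~\eqref{lp:hom2} and $\gamma_{uv}>0$ force $\hi_v=0$ or $d_v=0$, so the left-hand side of~\eqref{eq:key} vanishes for all $s\geq0$.

Every $\phi\in\USB$ satisfies $\phi_v\le\min\{\phi_u+\gamma_{uv},\hi_v\}$, so taking $s=\phi_u$ in~\eqref{eq:key} gives~\eqref{rob:hom}. Taking $s=\max\{\hi_v-\gamma_{uv},\lo_u\}$ gives~\eqref{lp:hom1}.
\end{proof}

The scenario $\psi^u$ depends on neither $v$ nor $x$. A plan is therefore robustly homogeneous if and only if it is homogeneous in the $|T|$ scenarios~\eqref{eq:scenario}, one for each tumor voxel.

Note that the two families of constraints are not interchangeable. Take two tumor voxels with $\hat\phi=(0.6,0.6)$, $\delta=0.2$, $\gamma_{uv}=0.1$, $\mu=1.2$, and unit doses. Then~\eqref{lp:hom1} reads $0.8\le0.84$ and holds, whereas~\eqref{lp:hom2} reads $0.5\le0.48$ and fails.

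\section{Conclusions and Future Work}\label{sec:conclusions}

We derived the compact reformulation of \citet{GLS} from one explicit scenario per voxel and the monotonicity of a ratio. The derivation reduces the number of homogeneity constraints from $2|T|(|T|-1)$ to $|T|(|T|-1)$. Because it identifies the feasible sets, it remains valid when the objective is changed or when further deterministic constraints, such as dose-volume constraints, are added to both problems. We have not measured the effect of the smaller formulation on the running time of row generation, and leave this question to a computational study.

\appendix

\section{The Uncertainty Set without Truncation}\label{appx:signed}

\citet{GLS} take radiosensitivities in $[0,1]$ and truncate $\lo^0$ and $\hi^0$ accordingly, as we have done. Their displayed definition of $\USB$, however, omits the truncation. For completeness, we check that~\eqref{prob:robust} and~\eqref{prob:lp} also have the same optimal solutions under that reading, in which $\lo^0_v=\hat\phi_v-\delta$ and $\hi^0_v=\hat\phi_v+\delta$.

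Proposition~\ref{prop:bounds} holds for any box. If $\lo\ge0$, the proof of Theorem~\ref{thm:main} applies unchanged. So suppose that $\lo_w<0$ for some $w\in T$. If either problem is feasible, then $(x,\dmin)=(0,0)$ is feasible for both. It therefore suffices to show that they have the same feasible points with $\dmin\ge0$.

At such a point of either problem, $0\le\dmin\le\lo_wd_w$ forces $d_w=\dmin=0$. For $v\ne w$, both~\eqref{rob:hom} and~\eqref{lp:hom1} with $u=w$ then read $\hi_vd_v\le0$. Together with $\lo_vd_v\ge\dmin$, this gives
\begin{equation}\label{eq:zero}
\dmin=0,\qquad \lo_vd_v=\hi_vd_v=0\quad\text{for all } v\in T.
\end{equation}
Conversely, suppose that~\eqref{eq:zero} and the organ constraints hold. All adjusted doses vanish in every scenario, so the point is feasible for~\eqref{prob:robust}. It satisfies~\eqref{lp:min}, and in~\eqref{lp:hom1} and~\eqref{lp:hom2} the left-hand side is at most $\hi_vd_v=0$ while the right-hand side is at least $\mu\lo_ud_u=0$. Hence it is feasible for~\eqref{prob:lp} as well.

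\end{document}
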